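# The Value of Order in Elastically Coupled Curricula for Teacher-Student Perceptrons

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that follows a curriculum sees its examples in a chosen order, but it can also treat easy and hard examples differently. How much of the benefit is due to order? We study this question in the high-dimensional Gaussian teacher-student model of Saglietti, Sarao Mannelli and Saxe, extended to $D$ difficulty levels that switch on nested sets of irrelevant features. Training consists of finitely many stages on disjoint slices of the data, with smooth convex losses, weight decay and an elastic coupling to the previous stage. Testing is on the hardest level. The baseline is the best single stage with a separate loss for each level.

In the sparse limit, where each level has many more active features than the one before, we prove that the easy-to-hard curriculum with one stage per level is optimal among all slicings and losses, and we determine its error. With two levels, the largest factor in sample size that it saves over the baseline is the golden ratio. With $D$ levels and at high accuracy, the largest factor is $t_D\sim D/2$, where $t_1=1$ and $t_{j+1}^2-t_{j+1}=t_j^2$, whereas anti-curriculum saves nothing. We also give explicit bounds away from the sparse limit.

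## 1 Introduction

Starting from easy examples helps humans on tasks with many irrelevant features [3], while its benefits in machine learning are often small [2, 4]. Saglietti, Sarao Mannelli and Saxe [1] studied this contrast in a perceptron whose inputs contain irrelevant features of adjustable variance. A convex learner trained to convergence forgets its earlier stages, so they tied each stage to the previous solution by a quadratic penalty. Their replica calculation shows that both curriculum and anti-curriculum can then outperform logistic regression on the whole dataset.

This comparison leaves the source of the gain open. The staged learner can give different importance to easy and hard examples, and the baseline cannot. If the baseline could choose a separate loss for each difficulty, would order still be worth anything? How much could it be worth? And is easy-to-hard the best use of the coupling, when stages could also mix, split or alternate the difficulties?

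In this work we answer these questions for smooth convex losses on disjoint slices, when each irrelevant feature is either absent or has unit variance. With two levels, this is the setting of the batch phase diagrams in [1]. Writing $\rho$ for the fraction of relevant features, we prove the following in the high-dimensional limit.

- The two-stage curriculum matches every other protocol once it is given $\min\{1/(1-\rho),\,5/4\}$ times as much data.
- For every $\rho<1$ there are dataset sizes at which it beats every single-stage learner. The largest possible saving tends to $(1+\sqrt5)/2$ as $\rho\to0$.
- With $D$ well-separated nested levels, the largest saving at high accuracy grows like $D/2$. In the same limit, neither reweighting nor anti-curriculum improves, to leading order, on discarding all levels but one.

**Further related work.** For online learning in the model of [1], Mignacco and Mori [5] compute optimal schedules numerically. Other theoretical results concern convergence speed [6], parities [7] and the allocation of samples between tasks [8]. Shin and Alvarez-Melis [9] separate order from exposure empirically. We know of no earlier bound over all elastically coupled batch protocols in this model.

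For a single isotropic dataset, the Bayes-optimal error is known [10, 11]. So is the method of bounding convex estimators through Fisher information and designing a matching loss [12–14], which our Lemma 3 adapts. Recursion (4) below is the perceptron form of the mini-batch recursion of Manoel et al. [15], who consider identically distributed batches. Asymptotic equations for given convex losses are available for heterogeneous Gaussian data [16, 17] and for sequential training with an $L_2$ coupling [18]. We derive the equations we need by leave-one-out [19] and Stein [20, 21] arguments. Our contribution is the optimisation over protocols with unequal input distributions, which rests on a rearrangement inequality and an invariant preserved by every stage.

## 2 Model definition and overview

**Data.** Fix $0=\rho_0<\rho_1<\dots<\rho_D=1$. An input $x\in\mathbb R^N$ of level $j$ has independent $\mathcal N(0,1)$ entries in its first $\rho_jN$ coordinates and zeros elsewhere. Its label is $y=\operatorname{sign}(W_T\cdot x)$, where the unit vector $W_T$ is supported on the first $\rho_1N$ coordinates. There are $\alpha_jN$ independent examples of level $j$, with $\alpha_j>0$. We omit integer parts.

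For $D=2$ this is the model of [1] with $\rho=\rho_1$, $\Delta_1=0$ and $\Delta_2=1$. Set

$$\delta_j=\rho_j-\rho_{j-1},\qquad a_j=\frac{\alpha_j}{\rho_j},\qquad \bar a_j=\frac{\alpha_j}{\delta_j},\qquad \kappa=\max_j\frac{\rho_{j-1}}{\rho_j}.$$

The *load* $a_j$ counts examples per active feature, and $a_j\le\bar a_j\le a_j/(1-\kappa)$. The *sparse limit* is $\kappa\to0$, taken after $N\to\infty$.

**Protocols.** A protocol has finitely many stages, which use disjoint non-empty slices of the dataset. Each slice contains a prescribed number $\beta_jN$ of examples of each level $j$, chosen without looking at them. Examples may be left unused. Starting from zero, each stage replaces the current student $W^0$ by the minimiser of

$$F(W)=\frac1N\sum_{\mu\in\text{slice}}\ell_{j(\mu)}(y_\mu W\cdot x_\mu)+\frac\gamma2\|W\|^2+\frac\theta2\|W-W^0\|^2. \tag{1}$$

Here $j(\mu)$ is the level of example $\mu$, and $\gamma,\theta\ge0$ with $\lambda:=\gamma+\theta>0$. Each $\ell_j$ is convex and $C^3$, with bounded second and third derivatives. This includes the logistic, square and linear losses. All these choices may change between stages, but they do not depend on $N$.

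We distinguish three kinds of protocol.

- A *sorted* protocol has $D$ stages and uses level $j$ in stage $j$.
- A *pooled* protocol has one stage.
- In a *descending* protocol, every level used in a stage is strictly easier than all levels used in earlier stages. This includes anti-curriculum and all pooled protocols.

**Performance.** Let $R=W\cdot W_T$. Let $u_i$ be the squared norm of $W-RW_T$ on block $i$, the coordinates in $(\rho_{i-1}N,\rho_iN]$, and let $\sigma_j^2=u_1+\dots+u_j$. The signal-to-noise ratio is

$$s(W)=\max(R,0)^2/\sigma_D^2,\qquad s(0)=0.$$

When $R>0$, the error on the hardest level is $\pi^{-1}\operatorname{arccot}\sqrt{s(W)}$.

Let $s_{\rm all}(\alpha)$ be the supremum of the $s$ for which some protocol ends with $\mathbb P(s(W)\ge s)\to1$. Define $s_{\rm sort}$, $s_{\rm pool}$ and $s_{\rm desc}$ in the same way. The *value of order* is the factor by which the best pooled learner must enlarge its dataset to catch up:

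$$G(\alpha)=\inf\{t>0:\ s_{\rm pool}(t\alpha)\ge s_{\rm all}(\alpha)\}.$$

We first describe one stage and then optimise over protocols. All proofs are in the supplemental material (SM).

## 3 Stage-wise solution in the large input limit

Throughout, $\xi$ is standard normal and $z$ is the absolute value of an independent standard normal. A superscript $0$ refers to the previous stage.

**Proposition 1.** *Fix a protocol. Every sequence $N\to\infty$ has a subsequence along which the order parameters $R,u_i$ of all stages converge in probability to constants. For each stage there are constants $\chi_j\ge0$ with the following property. Let $f_j$ be the non-increasing function defined by $f_j(h)=-\ell_j'(h+\chi_jf_j(h))$, and set*

$$c_j=f_j(Rz+\sigma_j\xi),\quad q_j=\mathbb Ec_j^2,\quad v_j=-\beta_j\mathbb Ef_j'(Rz+\sigma_j\xi)\ge0,\quad L_i=\lambda+\sum_{j\ge i}v_j.$$

*Then*

$$\lambda R=\theta R^0+\sum_j\beta_j\mathbb E[c_jz], \tag{2a}$$

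$$L_i^2u_i=\theta^2u_i^0+\delta_i\sum_{j\ge i}\beta_jq_j, \tag{2b}$$

$$v_j\sigma_j=-\beta_j\mathbb E[c_j\xi]. \tag{2c}$$

*If the stage uses only level $j$, then also $\chi_jL_j=\rho_j$.*

The number $L_i$ is the stiffness of block $i$. Easy examples stiffen the blocks that they excite and leave the others soft.

**The information in one example.** Let $\Phi$ be the normal distribution function, and define

$$\psi=\frac{(\Phi')^2}{\Phi(1-\Phi)},\qquad J(s)=(1+s)\,\mathbb E\psi(\sqrt s\,\xi),\qquad J_0=\frac2\pi,\qquad C=\frac1{\sqrt{2\pi}}\int\psi\approx0.7206.$$

The Bayes-optimal signal-to-noise ratio of an isotropic perceptron at load $a$ solves $s=aJ(s)$. Its error at large load is asymptotic to $1/(\pi Ca)\approx0.442/a$ [10, 11, 14].

**Lemma 1.** *$J$ is strictly increasing with $J(0)=J_0$, and $J(s)/\sqrt s$ decreases to $C$. Moreover $J(s)(J(s)-J_0)\le C^2s$.*

**The importance of convexity.** The usual Cauchy–Schwarz bound evaluates $J$ at the student's signal-to-noise ratio on the examples being learned. On easy examples, that ratio can be much larger than the one on the test distribution. Convexity makes $f_j$ monotone, and this allows us to use any smaller ratio.

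**Lemma 2.** *Let $c=f(rz+\xi)$ be square integrable, with $f$ non-increasing. For every $0\le p\le r$,*

$$\mathbb E[c\,(z-p\xi)]\le\sqrt{J(p^2)\,\mathbb Ec^2}. \tag{3}$$

## 4 Optimal batch curricula

For positive $A_1,\dots,A_n$, define $S(A_1,\dots,A_n)=s_n$ by

$$s_0=0,\qquad s_j=s_{j-1}+A_jJ(s_j). \tag{4}$$

By Lemma 1, $(s-s_{j-1})/J(s)$ increases strictly from $0$ to $\infty$ on $s\ge s_{j-1}$. Hence $S$ is well defined, continuous and strictly increasing in each argument. With one argument it is the isotropic Bayes curve.

**Theorem 1.** *For the protocols of Section 2 and every $\alpha$,*

$$S(a_1,\dots,a_D)\le s_{\rm sort}(\alpha)\le s_{\rm all}(\alpha)\le\min\{S(\bar a_1,\dots,\bar a_D),\ S(a_1+\dots+a_D)\}.$$

*Consequently $s_{\rm sort}(t\alpha)\ge s_{\rm all}(\alpha)$ for $t=\min\{1/(1-\kappa),\zeta_D\}$, where $\zeta_1=1$ and $\zeta_{j+1}=1+\zeta_j^2/4$.*

In the sparse limit the bounds meet, so sorting is optimal at all loads. Since $\zeta_2=5/4$ and $\zeta_D<2$, sorting is also within a factor two of optimal at every sparsity. The limit $\zeta_D\to2$ echoes the classical gap between optimal online and batch learning [22].

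**The limits of reweighting and anti-curriculum.** Since $J(s)\sim C\sqrt s$, recursion (4) gives

$$\sqrt{S(na)}\sim Cn\,T(a)\quad(n\to\infty),\qquad T(a)=x_D,\quad x_0=0,\quad x_j=\frac{a_j+\sqrt{a_j^2+4x_{j-1}^2}}2. \tag{5}$$

Every level therefore contributes to the leading-order accuracy of a sorted curriculum. Descending protocols behave differently.

**Theorem 2.** *For fixed $D$, as $\max_j\bar a_j\to\infty$,*

$$(1-o(1))\,C\max_ja_j\le\sqrt{s_{\rm pool}(\alpha)}\le\sqrt{s_{\rm desc}(\alpha)}\le(1+o(1))\,C\max_j\bar a_j.$$

*The lower bound is obtained by training on a single level.*

The mechanism is as follows. To suppress irrelevant weights beyond what the hard examples alone permit, a pooled learner needs strong weight decay. The examples must then push against this decay to maintain $R$, and doing so injects noise. In a curriculum, the coupling pulls the newly activated weights towards zero while also maintaining $R$.

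**Asymptotic value of order.** Let $t_D=T(1,\dots,1)$, so that

$$t_1=1,\qquad t_{j+1}=\frac{1+\sqrt{1+4t_j^2}}2,\qquad t_2=\varphi=\frac{1+\sqrt5}2.$$

This is also the sequence used in Nesterov's accelerated method [23]. It satisfies $(D+1)/2\le t_D=D/2+O(\log D)$.

**Theorem 3.** *For the protocols of Section 2:*

1. *$G(\alpha)\le D$ for every $\alpha$.*
2. *For every $\alpha$,*
$$\frac{T(a)}{\max_j\bar a_j}\le\liminf_{n\to\infty}G(n\alpha)\le\limsup_{n\to\infty}G(n\alpha)\le\frac{T(\bar a)}{\max_ja_j}\le\frac{t_D}{1-\kappa}.$$
*For equal loads, the left side is at least $(1-\kappa)t_D$.*
3. *For $D=2$, with the supremum taken over all dataset sizes,*
$$1<\frac{1-\rho+\sqrt{(1-\rho)^2+4}}2\le\sup_\alpha G(\alpha)\le\frac{\varphi}{1-\rho}.$$

Both bounds in part 3 tend to the golden ratio as $\rho\to0$. At the value $\rho=1/2$ used in [1], the lower bound exceeds $1.28$. Large gains do not require widely separated consecutive levels: if each level doubles the number of active features, part 2 gives a gain of at least $(D+1)/4$ for equal, large loads.

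## 5 Connection with experimental literature

The fading experiments of [3], as discussed in [1], show a curriculum benefit when irrelevant features vary and none when they are absent. Our results show that, in the model, this contrast survives any reweighting of the baseline. Without irrelevant features we have $D=1$, and Theorem 1 gives $G=1$. When three quarters of the features are irrelevant, Theorem 3 gives datasets with $G>1.44$.

The sparse, high-accuracy limit also suggests two tests. First, order should matter most when the number of trials at each level is proportional to its number of varying features. Second, a hard-to-easy schedule should do no better than training on the best single level. These predictions concern the arrangement of a given dataset, and we have not tested them on biological learners.

## 6 Conclusions

Elastically coupled curricula have an advantage that a single stage with difficulty-dependent convex losses cannot reproduce. In the sparse limit, one sorted pass is the best way to obtain it. Its largest value is the golden ratio for two levels, and $t_D$ for $D$ levels at high accuracy.

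At fixed $\kappa>0$ our upper and lower bounds do not coincide. For $D>2$ and finite loads, the uniform bound that we prove is $D$ rather than $t_D$. The analysis does not cover replay of earlier slices, non-convex losses, feature-dependent penalties or intermediate variances of the irrelevant features.

---

# Supplemental Material

## A Derivation of the stage equations

We prove Proposition 1 by induction over stages. Rotate block 1 so that $W_T=e_1$, and replace $x_\mu$ by $y_\mu x_\mu$. The first coordinate $z_\mu$ is then distributed as $z$, and the other active coordinates are independent standard normals.

The slice is independent of $W^0$, and its law is invariant under rotations within blocks that fix $e_1$. The minimiser is $1$-Lipschitz in $W^0$. We may therefore take $W^0$ deterministic, with order parameters equal to their limits.

In this section, $Y=O(b_N)$ means that $Y/b_N$ is bounded in $L^p$ for every finite $p$, and $o(1)$ means convergence to zero in these spaces. Matrix norms are operator norms unless marked $F$.

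Let $X$ have rows $x_\mu$, and let $P_j$ project onto the first $\rho_jN$ coordinates. At the minimiser, put

$$c_\mu=-\ell_{j(\mu)}'(x_\mu\cdot W),\qquad \Lambda=\operatorname{diag}\big(\ell_{j(\mu)}''(x_\mu\cdot W)\big),$$

$$H=\lambda I+\frac{X^\top\Lambda X}N,\qquad V=\Lambda-\frac{\Lambda XH^{-1}X^\top\Lambda}N.$$

We have $\|X\|=O(\sqrt N)$, $\|W\|\le\|\nabla F(0)\|/\lambda=O(1)$, $\|c\|=O(\sqrt N)$ and $\|V\|=O(1)$. Stationarity and its differential read

$$\lambda W=\theta W^0+\frac{X^\top c}N,\qquad H\,dW=\frac{dX^\top c-X^\top\Lambda\,dX\,W}N. \tag{A.1}$$

**Concentration.** Equation (A.1) gives $\|dW\|=O(N^{-1/2})\|dX\|_F$. Hence $\|d(XW)\|$, $\|d\Lambda\|_F$, $\|dH\|_F$ and $\|dV\|_F$ are all $O(1)\|dX\|_F$. It follows that the quantities

$$R,\qquad u_i,\qquad \chi_j^N=\frac1N\operatorname{tr}(P_jH^{-1}),\qquad v_j^N=\frac1N\sum_{j(\mu)=j}V_{\mu\mu}$$

have gradients of norm $O(N^{-1/2})$. The matrix $X$ is a $1$-Lipschitz function of standard Gaussians, so the Gaussian Poincaré inequality bounds their variances by $O(1/N)$. Pass to a subsequence on which their means converge, and let $\chi_j$ be the limit of $\chi_j^N$.

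**Removing one example.** Fix $\mu$ of level $j$ and write $x=x_\mu$. Tildes denote the problem without this example, which is independent of $x$.

Since $\nabla\tilde F(W)=c_\mu x/N$, strong convexity gives

$$c_\mu\,x\cdot(W-\tilde W)\ge0,\qquad \|W-\tilde W\|\le\frac{|c_\mu|\,\|x\|}{\lambda N}.$$

The first inequality and the monotonicity of $\ell_j'$ imply $|c_\mu|\le|\ell_j'(x\cdot\tilde W)|=O(1)$. The second then gives $\|W-\tilde W\|=O(N^{-1/2})$.

Let $W'=\tilde W+c_\mu\tilde H^{-1}x/N$. By independence, $x_\nu\cdot(W'-\tilde W)=O(N^{-1/2})$ for each $\nu\ne\mu$. Expanding each $\ell'$ to first order leaves remainders $O(1/N)$, so $\|\nabla\tilde F(W')-c_\mu x/N\|=O(1/N)$. Therefore $\|W-W'\|=O(1/N)$.

In particular $\max_{\nu\neq\mu}|x_\nu\cdot(W-\tilde W)|=o(1)$. Thus $H_\mu:=H-\Lambda_{\mu\mu}xx^\top/N$ satisfies $\|H_\mu-\tilde H\|=o(1)$. Using $\mathbb Exx^\top=P_j$, concentration of quadratic forms and the fact that $H-H_\mu$ has rank at most one, we obtain

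$$\frac{x\cdot\tilde H^{-1}x}N=\chi_j+o(1),\qquad \frac{x\cdot H_\mu^{-1}x}N=\chi_j+o(1).$$

Hence $x\cdot W=x\cdot\tilde W+\chi_jc_\mu+o(1)$. Since $f_j$ is Lipschitz, this and the Sherman–Morrison formula give

$$c_\mu=f_j(x\cdot\tilde W)+o(1),\qquad V_{\mu\mu}=\frac{\Lambda_{\mu\mu}}{1+\Lambda_{\mu\mu}\,x\cdot H_\mu^{-1}x/N}=-f_j'(x\cdot\tilde W)+o(1).$$

The pair $(z_\mu,x\cdot\tilde W)$ converges in law, with all moments, to $(z,Rz+\sigma_j\xi)$. Thus $v_j^N\to v_j$ and $\mathbb Ec_\mu^2\to q_j$. The expectation of the first coordinate of the stationarity equation gives (2a). Gaussian integration by parts gives (2c).

If the slice contains only level $j$, then

$$\rho_j=\frac1N\operatorname{tr}(P_jH^{-1}H)=\lambda\chi_j^N+\frac1N\sum_\mu V_{\mu\mu}\frac{x_\mu\cdot H_\mu^{-1}x_\mu}N\longrightarrow\chi_jL_j.$$

**Varying one feature.** We use Stein's formulas [20, Theorem 2.1]. If $g$ is a standard Gaussian vector and the vector field $h$ and its Jacobian are square integrable, then $Z=g\cdot h(g)-\operatorname{div}h(g)$ satisfies

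$$\mathbb EZ=0,\qquad \mathbb EZ^2=\mathbb E\|h\|^2+\mathbb E\operatorname{tr}\big[(\nabla h)^2\big].$$

Take a coordinate $n\ge2$ in block $i$. Let $\mathcal I$ be the set of examples of level at least $i$, and take $g=(x_{\mu n})_{\mu\in\mathcal I}$ and $h=c_{\mathcal I}$. By (A.1),

$$\nabla h=-W_nV_{\mathcal I\mathcal I}-b_nc_{\mathcal I}^\top,\qquad b_n=\frac{(\Lambda XH^{-1}e_n)_{\mathcal I}}N.$$

With $L_i^N=\lambda+\sum_{j\ge i}v_j^N$, stationarity becomes

$$L_i^NW_n=\theta W_n^0+\frac{Z_n-b_n\cdot c_{\mathcal I}}N.$$

Both $\sum_n\|b_n\|^2$ and $\sum_n(b_n\cdot c_{\mathcal I})^2$ are $O(1)$, and $\sum_n\|\nabla h\|_F^2=O(N)$. Squaring, summing over the block and taking expectations gives

$$\mathbb E\big[(L_i^N)^2u_i\big]=\theta^2u_i^0+\frac{\delta_i}N\,\mathbb E\|c_{\mathcal I}\|^2+o(1).$$

This is (2b). ∎

**Degenerate limits.** If $\sigma_D=0$ in the limit, the student is exactly zero. Indeed, (2b) gives $\theta\sigma_D^0=0$ and $q_j=0$ for each level present. By induction $\theta W^0=0$, and (2a) gives $R=0$. Then $f_j(0)=0$, so $\ell_j'(0)=0$ and zero minimises (1). To bound $s(W)$, it therefore suffices to bound the limiting $R$ by a multiple of the limiting $\sigma_D$.

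## B Scalar inequalities

Let $m=\Phi'/\Phi$. Sampford [24] proved that $-m'$ is decreasing with values in $(0,1)$. The quantities $1+m'(h)$ and $m''(h)$ are the variance and third central moment of $\mathcal N(h,1)$ conditioned to be positive. This law is log-concave with variance below one, so $m''$ is bounded.

**Proof of Lemma 1.** The even function $U=-\log\psi$ has $U''(h)=2+m'(h)+m'(-h)$. The values of $-m'$ at $-1,0,1$ are below $0.81$, $0.64$ and $0.38$. Treating $|h|\le1$ and $|h|\ge1$ separately gives $1/2\le U''\le2$.

Put $\nu=1/s$ and $I(\nu)=(2\pi)^{-1/2}\int\psi(h)e^{-\nu h^2/2}dh$. Then $J(s)/\sqrt s=(1+\nu)I(\nu)$ and $I(0)=C$. Under the density proportional to this integrand, integration by parts gives $\langle hU'+\nu h^2\rangle=1$. Hence

$$\frac1{4+2\nu}\le-\frac{I'}I=\frac{\langle h^2\rangle}2\le\frac1{1+2\nu}. \tag{B.1}$$

The upper bound shows that $(1+\nu)I$ increases with $\nu$. The lower bound gives

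$$\frac{d\log J}{d\nu}\le\frac1{1+\nu}-\frac1{2\nu}-\frac1{4+2\nu}<0.$$

This proves both monotonicity claims.

For the last claim, suppose first that $s\le2$. Since $\psi(h)\le J_0e^{-h^2/4}$, we have $J\le J_0x$ with $x=(1+s)/\sqrt{1+s/2}$. On $[0,2]$ we have $x^2\le1+1.75s$, and concavity gives $x\ge1+0.56s$. Thus $J(J-J_0)\le1.19J_0^2s\le C^2s$, as $C>0.7$.

For $s\ge2$, integrating the lower bound in (B.1) gives $J\le Cx$ with $x=(1+s)/\sqrt{s+1/2}$. Here $x^2\le s+1.6$ and $x\ge1.89$. Thus $J(J-J_0)\le C^2s+C(1.6C-1.89J_0)\le C^2s$, as $C<0.75$. ∎

**Proof of Lemma 2.** Given $rz+\xi=h$, the variable $z$ is $\mathcal N\big(rh/(1+r^2),1/(1+r^2)\big)$ conditioned to be positive. Therefore

$$g_r(h):=\mathbb E[z-r\xi\mid rz+\xi=h]=\sqrt{1+r^2}\;m\!\left(\frac{rh}{\sqrt{1+r^2}}\right). \tag{B.2}$$

The variable $(rz+\xi)/\sqrt{1+r^2}$ has density $2\Phi'(w)\Phi(rw)$. Symmetrising in $w$ gives $\mathbb Eg_r(rz+\xi)^2=J(r^2)$. The case $p=r$ follows by Cauchy–Schwarz.

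For $p<r$, let $c'$ be the non-increasing function of $pz+\xi$ with the same law as $c$. Among random variables with a given law, the correlation with $Y$ is smallest for a non-increasing function of $Y$ (the Hardy–Littlewood inequality). Hence

$$\mathbb E[c(rz+\xi)]\le\mathbb E[c'(rz+\xi)],\qquad \mathbb E[c(pz+\xi)]\ge\mathbb E[c'(pz+\xi)].$$

With $b=(1+p^2)/(r-p)>0$, we have

$$z-p\xi=b\,(rz+\xi)-(b+p)(pz+\xi).$$

So $\mathbb E[c(z-p\xi)]\le\mathbb E[c'(z-p\xi)]$, and the first case applies to $c'$. ∎

## C Construction of the sorted curriculum

**Lemma 3.** *Suppose a protocol uses only levels below $j$, and its $(R,\sigma_D)$ converges in probability to $(r_0\sigma^0,\sigma^0)$ with $r_0,\sigma^0>0$. Alternatively, start from zero and set $r_0=0$. Let $s_*$ solve $s_*=r_0^2+a_jJ(s_*)$. For every $s\in(r_0^2+a_jJ_0,s_*)$, one can rescale the protocol and append a stage on level $j$ so that $(R,\sigma_D)\to(\sqrt s,1)$.*

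**Proof.** Use all examples of level $j$ and drop the index $j$. Put $n=L\sigma$. By Proposition 1, any subsequential limit satisfies $c=-\ell'(Rz+\sigma\xi+\chi c)$ and

$$\lambda R=\theta R^0+\alpha\mathbb E[cz],\quad n^2=(\theta\sigma^0)^2+\rho\alpha\mathbb Ec^2,\quad \alpha\mathbb E[c\xi]=\lambda\sigma-n,\quad \rho\sigma=\chi n. \tag{C.1}$$

*Uniqueness.* Take two solutions with $n,\chi\ge0$, the second marked by hats, and write $Y=Rz+\sigma\xi+\chi c$. Convexity and (C.1) give

$$0\ge\alpha\mathbb E[(c-\hat c)(Y-\hat Y)]=\lambda(R-\hat R)^2+\lambda(\sigma-\hat\sigma)^2+\frac{\chi+\hat\chi}\rho\Big(n\hat n-(\theta\sigma^0)^2-\rho\alpha\mathbb E[c\hat c]\Big).$$

The last term is non-negative by Cauchy–Schwarz. So $(R,\sigma)$ is unique, and it suffices to exhibit a solution.

*Choice of loss.* Let $r=\sqrt s$ and $g=g_r(rz+\xi)>0$. For $\nu\ge0$, put $M_1=\mathbb E[(g+\nu)g]$ and $M_2=\mathbb E(g+\nu)^2$. The ratio $M_1^2/M_2$ equals $J(s)$ at $\nu=0$ and tends to $(\mathbb Eg)^2=J_0$ as $\nu\to\infty$. We can therefore choose $\nu>0$ with $aM_1^2/M_2=s-r_0^2$. Note that $M_1<M_2$. Define

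$$f=\frac{M_1}{rM_2}(g_r+\nu),\qquad -\ell'(h+f(h))=f(h).$$

By (B.2), $-M_1/M_2<f'<0$ and $f''$ is bounded. Thus $\ell$ is well defined and convex, and its derivatives $\ell''=-f'/(1+f')$ and $\ell'''=-f''/(1+f')^3$ are bounded.

*Choice of penalties.* Set $R=r$, $\sigma=\chi=1$, $n=\rho$, $c=f(rz+\xi)$ and

$$\theta=\frac{\rho r_0}{r\sigma^0},\qquad \lambda=\rho+\alpha\mathbb E[c\xi],$$

with $\theta=0$ when starting from zero. Our choices give $a\mathbb Ec^2=1-r_0^2/s$ and $a\mathbb E[c(z-r\xi)]=r-r_0^2/r$. These identities verify (C.1). The first equation of (C.1) shows that $\lambda>0$, because $c>0$.

It remains to ensure $\gamma=\lambda-\theta\ge0$. Replacing every earlier loss by $b^2\ell(\cdot/b)$ multiplies the earlier students by $b$. For large $b$ this makes $\theta$ small and leaves $\lambda$ unchanged. ∎

Applying Lemma 3 successively and using continuity gives $s_{\rm sort}(\alpha)\ge S(a_1,\dots,a_D)$. Applying it once, from zero, gives

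$$s_{\rm pool}(\alpha)\ge S(\max_ja_j). \tag{C.2}$$

## D Bounds over protocols

### Proof of Theorem 1

Partition the levels into consecutive intervals $\mathcal G_1<\dots<\mathcal G_n$, and let $g(j)$ be the index of the interval containing $j$. Put

$$\tilde\rho_j=\sum_{i\in\mathcal G_{g(j)},\,i\le j}\delta_i,\qquad A_g=\sum_{j\in\mathcal G_g}\frac{\alpha_j}{\tilde\rho_j},$$

and let $s_g$ follow (4). We prove $s_{\rm all}\le s_n$. The partition into singletons and the partition with one interval give the two stated bounds.

**The invariant.** After any stage, let $A_g^{\rm used}\le A_g$ be defined like $A_g$, counting only the examples used so far. Set

$$p_g^2=A_g^{\rm used}J(s_g)\le s_g-s_{g-1},\qquad \tau_{gj}^2=\sum_{i\in\mathcal G_g,\,i\le j}u_i,\qquad \tau_g=\tau_{gD}.$$

We claim that after every stage

$$R\le\sum_gp_g\tau_g. \tag{D.1}$$

By Cauchy–Schwarz, this implies $R\le\sqrt{s_n}\,\sigma_D$, as required. It holds at initialisation. Suppose it holds before a given stage.

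Summing (2b) over $\mathcal G_g$ gives

$$\sum_{i\in\mathcal G_g}L_i^2u_i\ge(\theta\tau_g^0)^2+\sum_{j\in\mathcal G_g}\tilde\rho_j\beta_jq_j.$$

By the triangle inequality, the square root of the left side is at most $\lambda\tau_g+\sum_jv_j\tau_{gj}$. Also $p_g^2=(p_g^0)^2+\sum_{j\in\mathcal G_g}\beta_jJ(s_g)/\tilde\rho_j$. Cauchy–Schwarz therefore yields

$$p_g\Big(\lambda\tau_g+\sum_jv_j\tau_{gj}\Big)\ge\theta p_g^0\tau_g^0+\sum_{j\in\mathcal G_g}\beta_j\sqrt{q_jJ(s_g)}.$$

If $\sigma_j=0$, then $\beta_jq_j=0$ by (2b) and all $\tau_{gj}$ vanish, so level $j$ contributes nothing here or in (2a). For the other levels, put $r_j=\sum_gp_g\tau_{gj}/\sigma_j$. Only $g\le g(j)$ contribute, so $r_j^2\le s_{g(j)}$. Summing over $g$ and using (2c) and the induction hypothesis gives

$$\lambda\sum_gp_g\tau_g\ge\theta R^0+\sum_j\beta_j\Big(\sqrt{q_jJ(r_j^2)}+r_j\mathbb E[c_j\xi]\Big). \tag{D.2}$$

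Suppose (D.1) fails after this stage. Then $r_j\le R/\sigma_j$ for each $j$, so Lemma 2 applies with $p=r_j$ and $r=R/\sigma_j$. Each bracket in (D.2) is then at least $\mathbb E[c_jz]$. By (2a), the right side is at least $\lambda R$, a contradiction. This proves (D.1).

**Comparison with sorting.** The factor $1/(1-\kappa)$ follows from $\bar a_j\le a_j/(1-\kappa)$. For the other factor, we show that (4), with arbitrary loads, satisfies

$$A_1+\dots+A_j\le\zeta_j\,\frac{s_j}{J(s_j)}. \tag{D.3}$$

This is an equality for $j=1$. Put $x=\sqrt{s_j/s_{j+1}}$. Lemma 1 gives $s_j/J(s_j)\le x\,s_{j+1}/J(s_{j+1})$, so

$$A_1+\dots+A_{j+1}\le(\zeta_jx+1-x^2)\frac{s_{j+1}}{J(s_{j+1})}\le\zeta_{j+1}\frac{s_{j+1}}{J(s_{j+1})}.$$

Taking $A_j=\zeta_Da_j$ in (D.3) gives $S(\zeta_Da_1,\dots,\zeta_Da_D)\ge S(a_1+\dots+a_D)$. ∎

### Proof of Theorem 2

The lower bound follows from (C.2) and $J(s)\ge C\sqrt s$. For the upper bound, put $B=\max_j\bar a_j$, fix $\eta>0$ and let $\omega=(1+\eta)^{-1/3}$. Since $J(p^2)\sim Cp$, for all large $B$ we have

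$$\frac{\sqrt B\,\big(\sqrt{J(p^2)}+1\big)}p\le\omega\qquad\text{whenever }p\ge(1+\eta)CB. \tag{D.4}$$

Consider stage $k$ of a descending protocol. Let $j_k$ be its easiest level and put $\tau^2=\sum_{i\ge j_k}u_i$. We show by induction that

$$R\le\Pi_k\tau,\qquad \Pi_k=(1+\eta)CB+k(1-\omega)^{-D}\sqrt{DB}.$$

There are at most $D$ stages and $\tau\le\sigma_D$, so this proves the theorem.

For $k>1$, the stage contains no level $i\ge j_{k-1}$. On those blocks (2b) gives $\lambda^2u_i=\theta^2u_i^0$. Hence $\theta R^0\le\lambda\Pi_{k-1}\tau$, which also holds for $k=1$. Put $Q_j=\beta_j\sqrt{q_j}$. Equations (2a) and (2b) give

$$\lambda R\le\lambda\Pi_{k-1}\tau+\sum_{j\ge j_k}Q_j,\qquad Q_j\le\sqrt B\,L_j\sqrt{u_j}. \tag{D.5}$$

If $\tau=0$, then $R\le0$ and we are done. Otherwise we may assume $p:=R/\tau\ge(1+\eta)CB$.

We claim that $v_j\le\omega L_j$ for every $j$. This is clear for absent levels. If $j$ is present and $u_j=0$, then $q_j=0$. Since $R>0$, the variable $Rz+\sigma_j\xi$ has a density on an interval where $f_j$ vanishes, so $v_j=0$.

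If $j$ is present and $u_j>0$, apply Lemma 2 with the parameter $p_j=R/\max(\sigma_j,\tau)$, which is at most both $p$ and $R/\sigma_j$. Using (2c) and $|\mathbb E[c_jz]|\le\sqrt{q_j}$, we get

$$v_j\sigma_jp_j\le Q_j\big(\sqrt{J(p^2)}+1\big).$$

Now $\sigma_jp_j=p\min(\sigma_j,\tau)\ge p\sqrt{u_j}$, so (D.4) and (D.5) prove the claim.

Since $L_j=L_{j+1}+v_j$ with $L_{D+1}=\lambda$, every $L_j$ is at most $\lambda(1-\omega)^{-D}$. Therefore $\sum_{j\ge j_k}Q_j\le\lambda(1-\omega)^{-D}\sqrt{DB}\,\tau$, and (D.5) completes the induction. ∎

### Proof of Theorem 3

**Part 1.** By Theorem 1 and (C.2),

$$s_{\rm all}(\alpha)\le S\Big(\sum_ja_j\Big)\le S(D\max_ja_j)\le s_{\rm pool}(D\alpha).$$

**Part 2.** By Theorem 1 and (5), $\sqrt{s_{\rm all}(n\alpha)}/(Cn)$ lies asymptotically between $T(a)$ and $T(\bar a)$. By Theorem 2, $\sqrt{s_{\rm pool}(tn\alpha)}/(Cn)$ lies asymptotically between $t\max_ja_j$ and $t\max_j\bar a_j$. It is non-decreasing in $t$, because examples may be left unused. Comparing the two gives the bounds on $G$. The remaining claims follow because $T$ is increasing and homogeneous of degree one.

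**Part 3.** For the lower bound, apply part 2 with $a=(1,1-\rho)$, for which $\bar a=(1,1)$.

For the upper bound, Theorem 1 gives $s_{\rm all}(\alpha)\le S(a/(1-\rho))$. It therefore suffices to prove, for every $\alpha$, that

$$s_{\rm pool}(\varphi\alpha)\ge s:=S(a_1,a_2).$$

Let $s_1=S(a_1)$ and $y=a_1J(s)/s$. If $y\ge1/\varphi$, then $s\le S(\varphi a_1)$, and training on the easy examples alone suffices.

If $y<1/\varphi$, Lemma 1 gives

$$s-a_1J_0-a_2J(s)=a_1\big(J(s_1)-J_0\big)\le C^2a_1^2\le y^2s<s/\varphi^2.$$

Since $1-\varphi^{-2}=\varphi^{-1}$, this says

$$s<\varphi a_1J_0+\varphi a_2J(s). \tag{D.6}$$

On the dataset $\varphi\alpha$, first train on the easy examples with the linear loss $\ell(h)=-h$. By (2a) and (2b), the result has signal-to-noise ratio $\varphi a_1J_0$. By (D.6) and Lemma 3, a second stage on the hard examples brings this ratio above $s$.

The first student is a fixed positive multiple of $N^{-1}\sum_{\rm easy}y_\mu x_\mu$. Expanding the elastic penalty of the second stage therefore gives a weight decay term, a linear loss on the easy examples and a constant. The final student is thus the minimiser of a single pooled objective of the form (1), so $s_{\rm pool}(\varphi\alpha)\ge s$. ∎
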